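# Adaptive Concentration without Balance: A Sharp Lower Bound for Greedy Trees and Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wager and Walther showed that, in high dimensions, the leaf averages of a regression tree lie within order $\sqrt{\log(n)\log(d)/k}$ of their population values. They require that each leaf hold at least $k$ of the $n$ examples, and that each child receive a fixed fraction $\alpha$ of its parent's examples. We show that the second requirement cannot be dropped, even for the CART splitting rule and independent uniform features. Take $k=\lceil n^a\rceil$ and $d=\lceil n^r\rceil$ features, with $0<a<1\le r$. Without a balance constraint, the worst-case error over distributions with bounded responses has exact order $\min\{1,\sqrt{n\log n}/k\}$. In particular, a leaf with $\sqrt n$ examples can be wrong by a constant. The same rate holds for forests with any number of trees, grown without bootstrapping, that examine a fixed fraction of the features at each node. When $\alpha$ decays polynomially in $n$, we determine the rate up to a factor $\sqrt{\log n}$.

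## 1 Introduction

Regression trees [5] and random forests [4] use the same responses twice: first to choose the leaves, and then to estimate a mean in each leaf. The usual protection against the resulting selection bias is a minimum leaf size. Wager and Walther [16] proved that this protection is very effective if the splits are also balanced. CART imposes no balance condition, however, and is known to favor cuts near the edge of a node [5]. This paper asks what a minimum leaf size guarantees on its own.

**Theoretical framework.** We use the notion of adaptive concentration from [16]. A fitted tree $T$ is compared with the tree $T^*$ that has the same leaves but reports population means. The difference $T-T^*$ contains no approximation error. It measures only whether the number reported in a leaf describes that leaf.

**Main results.** We take the minimum leaf size $k$ and the dimension $d\ge n$ to be powers of $n$, with $k\ll n$. For balanced trees, [16] bounds $|T-T^*|$ uniformly by order $\log(n)/\sqrt k$. Without balance, we construct distributions with uniform features and bounded responses for which CART has
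$$T(x^*)-T^*(x^*)\gtrsim\min\Big\{1,\frac{\sqrt{n\log n}}{k}\Big\}$$
at a fixed point $x^*$. A standard counting argument shows that no tree with minimum leaf size $k$ can do worse. In the worst case, therefore, greedy search overfits a leaf as much as exhaustive search does. The bias survives averaging over trees that are grown on the full sample and examine a fixed fraction of the features at each node.

**Outline.** Section 2 states and discusses the results. Section 3 presents the construction and proves the lower bound, and Section 4 gives the upper bound. The lemmas of Section 3 are proved in the appendix.

## 2 Adaptive Concentration without Balance

Throughout, the examples $(X_i,Y_i)\in[0,1]^d\times[-1,1]$ are independent and identically distributed.

### 2.1 A Review of Greedy Partitioning

**Definition 1** (Valid trees and forests, after [16]). Let $0\le\alpha<1/2$. A partition obtained by recursive axis-parallel splits is *$\{\alpha,k\}$-valid* if every child of a node with $m$ examples has at least $\max\{k,\alpha m\}$ examples. If $L$ is the leaf containing $x$, then $T(x)$ is the sample mean of the responses in $L$, and $T^*(x)=\mathbb E[Y\mid X\in L]$. A forest $H$ is an average of $B$ trees, and $H^*$ is the average of the corresponding trees $T^*$.

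The choice $\alpha=0$ removes the balance constraint. We study the standard greedy rule.

> **Procedure 1** (Greedy tree). At a node with $m$ examples:
>
> 1. Draw $m_{\rm try}$ candidate features uniformly without replacement.
> 2. For a candidate $j$ and an integer $h$, let $P$ be the $h$ examples with the smallest values of feature $j$, and let $P'$ be the rest. The pair $(j,h)$ is *admissible* if $\min\{h,m-h\}\ge\max\{k,\alpha m\}$.
> 3. Stop if no pair is admissible. Otherwise choose the admissible pair maximizing the gain
> $$\frac{h(m-h)}m\,(\bar Y_P-\bar Y_{P'})^2,$$
> split at the largest value of feature $j$ in $P$, and recurse.
>
> Ties are broken by an ordering of the pairs, either fixed or drawn afresh at each node independently of the data. A *greedy forest* averages $B$ such trees.

With $m_{\rm try}=d$ and $\alpha=0$, this is CART with minimum leaf size $k$. As in [16], the trees are not bootstrapped.

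### 2.2 A Lower Bound for Greedy Forests

Define
$$\Delta_n=\min\Big\{1,\sqrt{\frac{\log n}{\bar\alpha\,k}}\Big\},\qquad \bar\alpha=\max\{\alpha,k/n\}.$$

**Theorem 1.** *Fix $a\in(0,1)$, $r\ge1$, $b\in(0,\infty]$ and $\phi\in(0,1]$. Let $k=\lceil n^a\rceil$, $d=\lceil n^r\rceil$, $m_{\rm try}\ge\phi d$ and $\alpha=n^{-b}$, where $b=\infty$ means $\alpha=0$. For every $\varepsilon>0$ there is a $c>0$ with the following property. For all large $n$, there are a point $x^*$ and a distribution with $X$ uniform on $[0,1]^d$ and $|Y|\le1$ such that, for every $B\ge1$, the greedy forest satisfies*
$$\mathbb P\big[H(x^*)-H^*(x^*)\ge c\,\Delta_n\big]\ge1-\varepsilon .$$

The following upper bound is standard. It bounds the depth of the tree and counts boxes, as in [13, 17, 18].

**Proposition 2.** *Let $n\ge2$ and $D=\min\{n/k,\ \alpha^{-1}\log n\}$. There is a universal constant $C$ such that, for any distribution, with probability at least $1-1/n$ all $\{\alpha,k\}$-valid trees and forests satisfy*
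$$\sup_x|H(x)-H^*(x)|\le C\min\Big\{1,\sqrt{\frac{D\log(nd)}k}\Big\}.$$

In the setting of Theorem 1, this bound is $O(\sqrt{\log n}\,\Delta_n)$. When $\alpha=0$ it is $O(\Delta_n)$, which gives a sharp result.

**Corollary 3.** *In the setting of Theorem 1, let $\alpha=0$. Over distributions with uniform features and $|Y|\le1$, the worst-case order in probability of $\sup_x|H(x)-H^*(x)|$ is*
$$\min\{1,\sqrt{n\log n}/k\}.$$
*This holds for CART, for greedy forests, and for the supremum over all valid trees. The error tends to zero uniformly over these distributions if and only if $a>1/2$.*

The lower bound in [16] concerns exhaustive search over balanced trees at one polylogarithmic leaf size. For greedy trees, Cattaneo, Klusowski and Tian [6] and Cattaneo, Klusowski and Yu [7] show that end cuts cause slow uniform convergence by creating tiny leaves. Chetverikov, Shaikh and Wilhelm [8] prove that forests with a fixed node size are inconsistent. Large leaves rule out both mechanisms, and [7] notes that the effect of such regularization is only partly understood. The negative results in [14, 17] concern how well the chosen cells fit the regression function.

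To our knowledge, Theorem 1 is the first result showing that the selection bias in a polynomially large greedy leaf can exceed its standard error by a power of $n$. It is a worst-case, asymptotic statement. The distribution depends on $n$, its regression function is neither sparse nor smooth, and the theorem does not cover fixed $\alpha>0$.

### 2.3 Consequences for Post-Selection Inference

Let $\alpha=0$ and $a>1/2$. In the spirit of Berk et al. [1], consider simultaneous intervals for the leaf means with half-width $\mathsf K_n/\sqrt{\#L}$, where $\#L$ is the number of examples in the leaf $L$. For balanced trees, [16] allows $\mathsf K_n\asymp\log n$. For CART, Theorem 1 forces $\mathsf K_n\gtrsim\sqrt{(n/k)\log n}$, even if coverage is needed only for the tree actually grown.

Sample splitting removes this cost. In this regime, Lemma 11 below shows that all valid leaves have probability at least $k/(2n)$, with probability tending to one. By Hoeffding's inequality, refitting the leaf means of a tree on $n$ fresh examples then has uniform error $O_P(\sqrt{\log(n)/k})$. This is better by a factor $\sqrt{n/k}$. By comparison, sample splitting removes only a factor $\sqrt{\log\log n}$ from the lower bounds of [7].

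## 3 Theoretical Development

In our construction, order $k$ examples have a large response. They lie in two opposite corners of a cube, where any single split barely detects them. A faint signal on many other features first draws the tree into order $n/k$ end cuts.

Each cut is chosen from polynomially many equally good ones, and the winner spares order $k\sqrt{\log(n)/n}$ more large responses than expected. These small gains add up to a surplus of order $\sqrt{n\log n}$. The tree then finds a corner, and carries a constant share of the surplus into a leaf with fewer than $2k$ examples.

Several ingredients have precedents. Small selection effects accumulate in Freedman's paradox [9] and in the leaderboard attack of [2]. The end cuts resemble peeling in [10], and interactions with flat marginals are known to evade greedy trees [14]. We repeatedly compare the tree with one that is denied certain features, as in the analysis of matching pursuit in [15].

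### 3.1 The Construction

Until Section 3.5 we take $\alpha=0$, fix $a_1<1$ and $r_1\ge1$, and assume
$$C_0\sqrt{n\log n}\le k\le n^{a_1},\qquad n\le d\le n^{r_1},\qquad m_{\rm try}\ge\phi d. \tag{1}$$
For later use, the sample size may be any $N$ with $|N-n|\le n^{2/3}$. Given a fixed integer $s_0\ge1$, set
$$\ell=\log n,\qquad s=\lceil\log_2(n/k)\rceil+s_0,\qquad K=n2^{-s},\qquad \rho=\sqrt{\frac{n\ell}{Kk}},$$
$$\eta=\frac k{2n},\qquad \sigma=\frac1\ell\sqrt{\frac Kn},\qquad \delta=\frac{2\ell^5}{\sqrt k},\qquad \gamma=\frac{0.9\,\ell^4}{\sqrt K}.$$
Then $2^{-s_0-1}k<K\le2^{-s_0}k$. Having chosen $s_0$, we can make $\rho$ smaller than any given constant by increasing $C_0$, and we assume this has been done.

The features are independent and uniform, and have three types:

- $s$ *corner features* $U=(U_1,\dots,U_s)$;
- *edge features* $V_j$, forming $\lceil2n/k\rceil+1$ blocks of size $\lceil n^{1/4}\rceil$;
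- *null features*, which are all the others.

There are at most $n^{3/4}$ edge features for large $n$. With $A_-=[0,1/2]^s$ and $A_+=(1/2,1]^s$, define
$$g=\frac{1+\gamma}2\,1_{A_-}+\frac{1-\gamma}2\,1_{A_+},\qquad \psi(t)=\delta\big(\eta-1\{t\le\eta\}\big),\qquad f(V)=\sum_j\psi(V_j).$$
Given $X$, draw $Z\sim\text{Bernoulli}(g(U))$. Independently, draw a sign $\chi\in\{\pm1\}$ whose mean is $f(V)$ truncated to $[-1/2,1/2]$. The response is
$$Y=Z+\sigma\xi,\qquad \xi=(1-Z)\chi .$$
Note that $Y\in\{1,\sigma,-\sigma\}$ determines both $Z$ and $\xi$. An example is *positive* if $Z=1$, which has probability $K/n$.

The point $x^*$ equals $1$ on the edge features and $0$ on all others. Write $\mathcal D=T(x^*)-T^*(x^*)$, and let $\mathbb E_*$ denote expectation over the randomization of the tree, given the sample.

**Proposition 4.** *For every $\varepsilon>0$ there are $s_0$, $C_0$ and $c_0>0$ with the following property. If (1) holds and $n$ is large, there is a number $\omega\ge c_0\sqrt{n\ell}/k$, not depending on $N$, such that with probability $1-O(1/n)$ over the sample,*
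$$\mathbb E_*\big[(\omega-\mathcal D)_+\big]\le\varepsilon\,\omega. \tag{2}$$

### 3.2 Notation

In the proof of Proposition 4, the constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $a_1$, $r_1$ and $\phi$. They do not depend on $s_0$ or $C_0$, although the meaning of "large $n$" may. *With high probability* means with probability $1-O(n^{-2})$, jointly over the sample and the randomization.

The *path* is the sequence of nodes $\nu_0,\nu_1,\dots$ containing $x^*$. It follows the upper child at splits along edge features, and the lower child otherwise. A feature is *unused* at a node if no ancestor was split along it.

Consider a node with $m$ examples, a pair $(j,h)$, and a variable $w$ with mean $\bar w$ in the node. With $P$ as in Procedure 1 and $\theta=h/m$, put
$$z_w(j,h)=-\frac{\sum_{i\in P}(w_i-\bar w)}{\sqrt{K\theta(1-\theta)}}.$$
The gain of the pair is $Kz_Y^2/m$. The tree therefore maximizes the *score*
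$$|z_Y|=|z_Z+z_{\sigma\xi}|=\sqrt{h(m-h)/K}\;|\bar Y_P-\bar Y_{P'}|. \tag{3}$$

### 3.3 Scores along the Path

The signal on the edge features acts as a nearly deterministic bonus for small cuts. Its size is
$$\beta(m,h)=\sigma\delta\eta m\sqrt{\frac{1-\theta}{K\theta}}=\ell^4\Big(\frac mn\Big)^{3/2}\sqrt{\frac kh\Big(1-\frac hm\Big)}.$$

**Lemma 5.** *With high probability, the following hold at every node of the path and for all $k\le h\le m-k$. Here $v\le1$ is the empirical variance of $\xi$ in the node.*

*(a) If $j$ is an unused edge feature, then $|z_Z|\le C\sqrt\ell$ and $z_{\sigma\xi}=v\,\beta(m,h)+O(1)$.*

*(b) If $j$ is an unused null feature, or an edge feature used exactly once above the node, then $|z_Y|\le C\sqrt\ell$.*

All unused edge features receive the same bonus, so the choice among them is decided by $z_Z$.

**Lemma 6.** *With high probability, at every node of the path with at least $n/2$ examples and at least $K/2$ positives, some unused candidate edge feature has $z_Z(j,k)\ge\sqrt\ell/15$.*

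We turn to the corner features. Let $\nu$ be a node of the path at which all of them are unused, and suppose it has $m$ examples and $S$ positives. Set
$$\lambda_1=\frac{Sn}K,\qquad \lambda_0=\frac{m-S}{1-K/n}.$$
For a box $Q\subseteq[0,1]^s$ with volume $|Q|$, let
$$\mu_1(Q)=\lambda_1\int_Qg,\qquad \mu(Q)=\mu_1(Q)+\lambda_0\int_Q(1-g).$$
We call $\nu$ *regular* if $\lambda_0,\lambda_1\in[n/2,2n]$. The density of $\mu$ always lies between $\lambda_0$ and $\lambda_1$. We write $\#Q$, $\bar Z_Q$ and $\bar Y_Q$ for the count and the means over examples in $\nu$ with $U_i\in Q$.

**Lemma 7.** *With high probability, the following hold for every such regular node and every box $Q$.*

*(a) We have $\#Q=\mu(Q)+O(\ell\sqrt{\mu(Q)}+\ell^2)$. If $\#Q\ge k$, then $\bar Z_Q=\mu_1(Q)/\mu(Q)+O(\ell/\sqrt k)$.*

*(b) Cut $Q=\prod_j[0,q_j]$ along coordinate $j$ at $\vartheta q_j$. If the lower and upper parts $Q_-$ and $Q_+$ both contain at least $k$ examples, the cut has score $(1+O(\ell^{-2}))\,\bar z(\vartheta)+O(\ell^2)$, where*
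$$\bar z(\vartheta)=\frac{\lambda_0|Q|\,\big|\mu_1(Q_-)-\vartheta\mu_1(Q)\big|}{\sqrt{K\mu(Q_-)\mu(Q_+)}}\asymp\frac{\big|\mu_1(Q_-)-\vartheta\mu_1(Q)\big|}{\sqrt{K\vartheta(1-\vartheta)}}. \tag{4}$$

*(c) In the setting of (b), suppose that $q_j=1$. Then*
$$\mu_1(Q_-)-\vartheta\mu_1(Q)=\min\{\vartheta,1-\vartheta\}\big(\mu_1(Q\cap A_-)-\mu_1(Q\cap A_+)\big). \tag{5}$$
*If the cut at $1/2$ is admissible and $\bar z(1/2)\ge\ell^4/2$, the best cut along $j$ has $\vartheta=1/2+O(\ell^{-2})$ and score $(1+o(1))\,\bar z(1/2)$.*

### 3.4 Peeling and Localization

Let $\tau$ be the first depth at which the node of the path has at most $0.78n$ examples or is split along a corner feature. Until that depth, the tree inflates the odds of being positive.

**Lemma 8.** *With high probability, the splits above $\nu_\tau$ are along distinct edge features, and $\nu_\tau$ is regular with*
$$1+c\rho\le\lambda_1/\lambda_0\le1.02,\qquad \lambda_1\le0.85n.$$
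*Moreover, if a corner feature is a candidate at $\nu_\tau$, then $\nu_\tau$ is split along a corner feature at $1/2+O(\ell^{-2})$.*

From there on, the tree closes in on the corner $A_-$.

**Lemma 9.** *There is an event $\mathcal M$, whose conditional probability given the sample is at most $(1-\phi)^{s_0}/\phi$, with the following property. If $\mathcal M$ does not occur and the conclusions of Lemmas 5–8 hold, then the leaf containing $x^*$ has the form $L=\nu_\tau\cap\{U\in Q\}$, and*
$$cK/k\le\mathbb E[Z\mid X\in L]\le2/3.$$

*Proof of Proposition 4.* Apply Lemma 11 of Section 4 to $W=Z$ and to $W=(1+\xi)/2$. Take $D=2n/k$ and $\Gamma=Cn\ell/k=C\rho^2K$. With high probability, every valid leaf then satisfies
$$\big|\bar Z_L-\mathbb E[Z\mid L]\big|\le C\rho K/k,\qquad \sigma\big|\bar\xi_L-\mathbb E[\xi\mid L]\big|\le C\sigma\sqrt{\Gamma/k}=o(\rho K/k). \tag{6}$$
Let $\mathcal A$ be the event that (6) and the conclusions of Lemmas 5–8 hold. On $\mathcal A$ we have $|\mathcal D|\le C\rho K/k$.

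On $\mathcal A\setminus\mathcal M$, put $\pi=\mathbb E[Z\mid L]=|Q|^{-1}\int_Qg$. Lemmas 8 and 9 give
$$\frac{\mu_1(Q)}{\mu(Q)}-\pi=\frac{(\lambda_1-\lambda_0)\,\pi(1-\pi)}{\lambda_1\pi+\lambda_0(1-\pi)}\ge c\rho K/k.$$
Since $\ell/\sqrt k=o(\rho K/k)$, Lemma 7(a) and (6) show that $\mathcal D\ge\omega:=c_1\rho K/k$ on $\mathcal A\setminus\mathcal M$. The constant $c_1\in(0,1)$ does not depend on $s_0$.

By Markov's inequality, with probability $1-O(1/n)$ over the sample, the conditional probability of $\mathcal A^c$ is at most $1/n$. For such samples,
$$\mathbb E_*\big[(\omega-\mathcal D)_+\big]\le C\omega\,(1-\phi)^{s_0}/\phi+3/n.$$
Choose $s_0$ so that the first term is at most $\varepsilon\omega/2$, and then choose $C_0$. Finally, $\omega=c_1\sqrt{K/k}\,\sqrt{n\ell}/k$ has the claimed size, and $3/n=o(\omega)$. ∎

### 3.5 Proof of Theorem 1

To handle smaller leaves and positive $\alpha$, we place the construction inside a subpopulation that the tree isolates first. In this section $n$ is the sample size of Theorem 1, constants may depend on all the parameters of that theorem, and $R=\lceil(\log n)^{1/4}\rceil$.

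Take a model with uniform features and $|Y|\le1$. Choose $R$ features $W_1,\dots,W_R$ that do not affect the conditional law of $Y$, and call them *gates*. The *gated model* has response
$$Y'=(0.95+0.05\,Y)\,1\{\min_jW_j\le\kappa\}.$$

**Lemma 10.** *In the setting of Theorem 1, draw $N\le2n$ examples from a gated model. Suppose that $R^2\kappa\to0$, $\alpha\le\kappa/2$ and $\kappa N\ge2k$. With probability $1-4R^2\kappa-O(1/n)$, the sample has the following property. Whenever a gate is a candidate at the root, the root is split along some gate $W_j$, and its lower child contains exactly the examples with $W_j\le\kappa$.*

For each fixed $j$, rescale $W_j$ by $1/\kappa$. Given their number, the examples with $W_j\le\kappa$ then form an independent sample from the original model, up to an affine change of the response. Neither transformation affects Procedure 1. Hence, after the split in Lemma 10, $\mathcal D$ equals $1/20$ of its value for the tree grown on that subsample in the original model.

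We now prove the theorem, using Proposition 4 with $\varepsilon'=\varepsilon/5$. It suffices to find $\omega'\ge c\Delta_n$ such that, with probability $1-o(1)$ over the sample,
$$\mathbb E_*\big[(\omega'-\mathcal D)_+\big]\le2\varepsilon'\omega'. \tag{7}$$
Indeed, by convexity (7) also holds with $H(x^*)-H^*(x^*)$ in place of $\mathcal D$. Markov's inequality then gives $H(x^*)-H^*(x^*)\ge\omega'/2$ with probability at least $1-4\varepsilon'-o(1)$.

*Case 1: $a>1/2$ and $b\ge1-a$.* Here $\alpha n\le k$, so the balance constraint is inactive. Proposition 4 gives (7) directly.

*Case 2: all other $a$ and $b$.* Put
$$n_0=\Big\lfloor\min\Big\{\frac k{2\alpha},\ \frac{k^2}{C_0^2\log n}\Big\}\Big\rfloor=n^{a_0+o(1)},\qquad a_0=a+\min\{a,b\}\in(a,1].$$
Condition (1) holds with $n_0$ in place of $n$, for exponents $a_1$ and $r_1$ that do not depend on $C_0$. The balance constraint is inactive on samples of size at most $2n_0$. The number $\omega$ from Proposition 4 satisfies
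$$\omega\ge c_0\sqrt{n_0\log n_0}/k\ge c\Delta_n.$$

Start from the construction with parameter $n_0$ and gate it $G$ times, with new null features each time and $\kappa=(n_0/n)^{1/G}$. If $a_0<1$, let $G$ be a fixed positive integer larger than $1/b$, so that $\kappa$ is polynomially small. If $a_0=1$, then $a=1/2\le b$; we take $G=1$, so that $\kappa\asymp1/\log n$. In both cases $\alpha=o(\kappa)$ and $R^{G+1}\kappa\to0$.

Choosing one gate at each of the outer $i$ levels defines one of $R^i$ nested subsamples, each of size $\text{Binomial}(n,\kappa^i)$. By a union bound, the following hold with probability $1-O(R^{G+1}\kappa+R^G/n_0)=1-o(1)$:

- Every subsample size is within $(n\kappa^i)^{2/3}$ of its mean.
- The subsamples with $i<G$ have the property in Lemma 10.
- The subsamples with $i=G$ satisfy (2).
- The full sample satisfies Proposition 2.

Fix such a sample. Except with conditional probability at most $G(1-\phi)^R=o(1/\log n)$, a gate of the appropriate level is a candidate at each of the first $G$ nodes. The path then reaches an innermost subsample and continues with fresh randomization. In the exceptional case, Proposition 2 gives $|\mathcal D|\le C\sqrt{\log n}\,\Delta_n$. Thus (7) holds with $\omega'=20^{-G}\omega$. ∎

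## 4 Upper Bounds

We use the relative Vapnik–Chervonenkis inequalities [3, Theorem 5.1]. Let $\mathbb P_n$ be the empirical measure of $n$ independent draws from $\mathbb P$, and suppose that a class of sets picks out at most $\mathsf S$ subsets from any $2n$ points. With probability at least $1-2u$, every set $E$ in the class satisfies
$$|\mathbb P_n(E)-\mathbb P(E)|\le2\sqrt{\max\{\mathbb P_n(E),\mathbb P(E)\}\,\log(4\mathsf S/u)/n}.$$

**Lemma 11.** *Let $(X_i,W_i)\in\mathbb R^d\times[0,1]$ be $n\ge2$ independent and identically distributed pairs. Let $D\ge1$ and $\Gamma\ge D\log(nd)$. With probability at least $1-e^{-\Gamma}$, the following hold for every box $L$ defined by at most $D$ axis-parallel inequalities. Writing $M=n\,\mathbb E[W1_L(X)]$, we have*
$$\Big|\sum_iW_i1_L(X_i)-M\Big|\le C\big(\sqrt{M\Gamma}+\Gamma\big) \tag{8}$$
*and $M\le2\#L+C\Gamma$. If $\#L\ge1$, then*
$$\big|\bar W_L-\mathbb E[W\mid X\in L]\big|\le C\big(\sqrt{M\Gamma}+\Gamma\big)/\#L. \tag{9}$$
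*The constant $C$ is universal.*

*Proof.* The sets $\{X\in L,\ W>t\}$ pick out at most $(2d(2n+1))^{D+1}\le e^{C\Gamma}$ subsets from $2n$ points. The inequality above therefore gives (8) for all the indicators $1\{W>t\}$ simultaneously, including the constant $1$. Integrating over $t\in[0,1]$ and using Jensen's inequality gives (8) for $W$.

Let $M_0=n\,\mathbb P[X\in L]\ge M$. The bound for the constant $1$ implies $M_0\le2\#L+C\Gamma$. For (9), write
$$\sum_iW_i1_L(X_i)-\frac M{M_0}\#L=\Big(\sum_iW_i1_L(X_i)-M\Big)-\frac M{M_0}(\#L-M_0),$$
and use $M/\sqrt{M_0}\le\sqrt M$. ∎

*Proof of Proposition 2.* Each split on the way to a leaf removes at least $k$ examples and at least a fraction $\alpha$ of the node. Every leaf therefore has depth at most $D$. Apply Lemma 11 with $W=(1+Y)/2$ and $\Gamma=D\log(nd)$, and use $\#L\ge k$ and $|T-T^*|\le2$. Averaging extends the bound to forests. ∎

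## Appendix A: Scores along the Path

We draw the candidate sets and tie-breaking orders for the path in advance, one for each depth. To *strike* a set of features is to rerun the path with those features deleted from every candidate set. Deleting losing candidates does not change the winner, so the new path agrees with the true one until a struck feature is selected. The sets of examples along the new path are determined by the responses, the other features and the randomization.

All union bounds below involve polynomially many events. We apply Bernstein's inequality at a sufficiently small polynomial failure probability, so that its deviation parameter is $O(\ell)$. By [11, Theorem 4], it also applies to sampling without replacement. In particular, the sum of numbers $w_i$ over a uniformly random $h$-subset of $m$ indices deviates from its mean by at most
$$C\Big(\sqrt{\ell\,\underline\theta\,\textstyle\sum_iw_i^2}+\ell\max_i|w_i|\Big),\qquad \underline\theta=\min\{h,m-h\}/m. \tag{10}$$
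For $h>m/2$, this follows by passing to the complement.

### A.1 Proof of Lemma 5

The summands of $f$ are centered and bounded by $\delta$, and $\operatorname{Var}f\le C\ell^{10}n^{-1/4}$. Write $f_{-j}=f-\psi(V_j)$. Bernstein's inequality shows that, with high probability:

- $|f_{-j}|\le n^{-1/10}$ for every example and every edge feature $j$;
- the sample has at most $2K$ positives;
- every edge feature has fewer than $k$ values in $[0,\eta]$.

For admissible $h$ we have $\underline\theta\ge\eta$, and so $K\underline\theta\ge\ell/(2\rho^2)\ge\ell$. An error of size (10) therefore contributes $O(\sqrt\ell)$ to $z_Z$ and $O(1)$ to $z_{\sigma\xi}$.

Fix a feature $j$. Condition on the responses, the randomization and all other features. This determines the number of positives and, for an edge feature, the values of $f_{-j}$. We assume that these obey the bounds above.

*Unused null features.* Strike $j$. At each node of the resulting path, feature $j$ orders the examples uniformly at random, and (10) gives the claim.

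*Unused edge features.* The values $V_{ij}$ are conditionally independent, with densities
$$1+e_i\psi(\cdot),\qquad e_i=\frac{\xi_i}{1+\xi_if_{-j}(V_i)}=\xi_i+O(n^{-1/10}). \tag{11}$$
Strike $j$ and fix a node of the resulting path with $m\ge2k$. Let $F$ be the set of its examples with $V_{ij}\le\eta$. Example $i$ belongs to $F$ with probability $\eta-\delta\eta(1-\eta)e_i$.

By Bernstein's inequality, $|F|\le1.5\eta m+C\ell$. Hence $|F|<k$ and $|F|/m=O(\ell^{-4})$. Since $\eta\le\underline\theta$, the same inequality gives
$$\sum_{i\in F}(w_i-\bar w)=-\delta\eta(1-\eta)\sum_ie_i(w_i-\bar w)$$
up to an error of size (10), for both $w=Z$ and $w=\sigma\xi$.

The densities (11) are constant on $(\eta,1]$. Given $F$, the set $P\setminus F$ is therefore a uniformly random subset of size $h-|F|$ of the remaining examples. Another use of (10) gives
$$\sum_{i\in P}(w_i-\bar w)=-\frac{m-h}{m-|F|}\,\delta\eta(1-\eta)\sum_ie_i(w_i-\bar w), \tag{12}$$
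again up to an error of size (10).

For $w=\sigma\xi$, the last sum equals $\sigma m(v+O(n^{-1/10}))$. The right side of (12) thus contributes $\beta(m,h)(v+O(\ell^{-4}))=v\beta(m,h)+O(1)$ to $z_{\sigma\xi}$. For $w=Z$, the last sum is $O(K)$, and the contribution to $z_Z$ is $O(\delta\sqrt{K\eta})=o(1)$. This proves (a).

*Edge features used once.* Fix a depth $t_0$ and an integer $h_0\ge k$. Strike $j$, but force the split $(j,h_0)$ at depth $t_0$ if it leaves at least $k$ examples. Every node of the true path above which $j$ was used exactly once belongs to one of these paths.

Condition also on the identities and feature values of the $h_0$ examples removed at depth $t_0$. The largest of their values of feature $j$ exceeds $\eta$ on the event described at the start of the proof. When it does, the values of feature $j$ in the upper child are independent and uniform on a common interval. The later nodes do not depend on these values, so (10) applies as it did for null features. A union bound over $j$, $t_0$, $h_0$, the depth and $h$ completes the proof. ∎

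### A.2 Proof of Lemma 6

We use the reverse Chernoff bound of [12]. If $p,u\in(0,1/2]$ and $u^2Sp\ge3$, then
$$\mathbb P[\text{Binomial}(S,p)\le(1-u)Sp]\ge e^{-9u^2Sp}.$$

The path has at most $2n/k$ splits, so at every node some block of edge features is entirely unused. Strike a block, and condition on the responses, the randomization and all features outside it. Consider a node of the resulting path with $m\ge n/2$ examples and $S\in[K/2,2K]$ positives. Put $p=(k+\ell^6\sqrt k)/m$.

For positive examples, the features in the block are conditionally independent and uniform. The numbers of positives with $V_j\le p$ are therefore independent $\text{Binomial}(S,p)$ variables as $j$ ranges over the block. Since $Sp\ge\ell$, each is at most $Sp-0.1\sqrt{\ell Sp}$ with probability at least $n^{-0.09}$. With high probability, every block contains at least $\phi n^{1/4}/2$ candidates at every depth. Hence, with high probability, some candidate in the block achieves this bound at every such node.

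Next, strike a single edge feature $j$ and use (11). At a node with $m\ge n/2$, the conditional expected number of examples with $V_j\le p$ is at least
$$mp-2\delta\eta m\ge k+(\ell^6-4\ell^5)\sqrt k.$$
With high probability, this number is at least $k$ for every unused edge feature at every such node.

For the candidate found above, the $k$ lowest examples thus all satisfy $V_j\le p$. Consequently
$$z_Z(j,k)\ge\frac{0.1\sqrt{\ell Sk/m}-S\ell^6\sqrt k/m}{\sqrt{Kk/m}}\ge0.1\sqrt{\ell/2}-o(1)\ge\frac{\sqrt\ell}{15}.\qquad∎$$

### A.3 Proof of Lemma 7

Strike all corner features, and condition on the responses, the randomization and the other features. The $U_i$ are then independent. Their density is proportional to $g$ for positives and to $1-g$ for other examples.

At each node of the resulting path, apply (8) separately to the three groups $Y=1$, $Y=\sigma$ and $Y=-\sigma$, with $W=1$, $D=2s$ and $\Gamma=C\ell^2$. For groups with fewer than two members the bound is trivial. Summing the three counts gives the first claim of (a).

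If $\#Q\ge k$, then $\mu(Q)\ge k/2$ and $\#Q=\mu(Q)(1+O(\ell/\sqrt{\mu(Q)}))$. Let $\bar\xi_0$ be the mean of $\xi$ over the non-positive examples of $\nu$. The count bounds give
$$\bar Z_Q=\frac{\mu_1(Q)}{\mu(Q)}+O\Big(\frac{\ell\sqrt{\mu_1(Q)}+\ell^2}{\mu(Q)}\Big),$$
which completes (a). They also give
$$\bar Y_Q=\sigma\bar\xi_0+(1-\sigma\bar\xi_0)\frac{\mu_1(Q)}{\mu(Q)}+O\Big(\frac{\ell\sqrt{\mu_1(Q)}+\ell^2}{\mu(Q)}+\frac{\sigma\ell}{\sqrt{\mu(Q)}}\Big). \tag{13}$$

For (b), insert (13) for $Q_-$ and $Q_+$ into (3). The prefactor in (3) is $(1+O(\ell^{-2}))\sqrt{\mu(Q_-)\mu(Q_+)/K}$. Each one-dimensional marginal of $g$ is bounded by $2K/n$, so regularity gives
$$\mu_1(Q_-)\le4K\vartheta,\qquad \mu(Q_+)/\mu(Q_-)\le4\min\{1/\vartheta,\ n/k\}.$$
The three error terms for $Q_-$ therefore contribute $O(\ell)$, $O(\ell^2\sqrt{n/(Kk)})$ and $O(1)$. All are $O(\ell^2)$, and the same argument applies to $Q_+$.

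The main term is $1+O(\ell^{-2})$ times
$$\frac{|\mu_1(Q_-)\mu(Q_+)-\mu_1(Q_+)\mu(Q_-)|}{\sqrt{K\mu(Q_-)\mu(Q_+)}}.$$
This equals $\bar z(\vartheta)$, because $\mu(Q)=\lambda_0|Q|+(1-\lambda_0/\lambda_1)\mu_1(Q)$ for every box. The comparison in (4) follows from regularity.

For (c), if $q_j=1$ then the $j$-th marginal densities of $\mu_1$ and $\mu$ on $Q$ are constant on each half of $[0,1]$. This gives (5). For $\vartheta\le1/2$, both the numerator of $\bar z(\vartheta)$ and $\mu(Q_-)$ are proportional to $\vartheta$, while $\mu(Q_+)$ is at least its value at $1/2$. Hence $\bar z(\vartheta)\le\sqrt{2\vartheta}\,\bar z(1/2)$. Together with the symmetric bound for $\vartheta\ge1/2$, this yields
$$\bar z(\vartheta)\le\big(1-|\vartheta-\tfrac12|\big)\,\bar z(\tfrac12).$$
Comparing the best cut with the cut at $1/2$ by means of (b) proves the last claim. ∎

## Appendix B: Peeling and Localization

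### B.1 Proof of Lemma 8

Assume the conclusions of Lemmas 5–7. At a node, write $y=n\bar Z/K$. By Bernstein's inequality and $|\mathbb E\xi|\le\sqrt{\operatorname{Var}f}$, with high probability the root has
$$y=1+O(\sqrt{\ell/K})=1+o(\rho),\qquad \bar\xi=o(1).$$
We show by induction that every split at a depth $t<\tau$ is along an unused edge feature and satisfies
$$k\le h\le2k,\qquad \sqrt\ell/20\le z_Z\le C\sqrt\ell. \tag{14}$$

Suppose this holds above depth $t\le\tau$. Then $\nu_t$ has $m\ge0.77n$ examples, and $t\le n/k$. Each earlier split changed the mean of a variable $w$ by
$$\frac{z_w\sqrt{K\theta(1-\theta)}}{m-h},$$
where $m$, $h$ and $\theta$ refer to that split. This is $z_w$ times a positive factor of order $\sqrt{Kk}/n^{3/2}$. Each split thus increased $y$ by order $\rho k/n$ and changed $\bar\xi$ by $O(\ell^5\sqrt k/n)$. As $\rho$ is small, at $\nu_t$ we have
$$1+c\rho\,tk/n-o(\rho)\le y\le1+C\rho\le1.01,\qquad \bar\xi=o(1). \tag{15}$$
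It follows that $v=1-\bar Z-\bar\xi^2=1-o(1)$, that $\lambda_1=my$ and $\lambda_0=(1+o(1))m$, and that $S\ge K/2$. In particular, $\nu_t$ is regular.

Consider the best candidate split along a non-corner feature. By Lemmas 5 and 6, its score is at least
$$v\beta(m,k)+\sqrt\ell/15-O(1).$$
By Lemma 5, it must be along an unused edge feature and have $z_Y>0$. Therefore
$$v\beta(m,h)+z_Z\ge v\beta(m,k)+\sqrt\ell/15-O(1).$$
The function $\beta(m,\cdot)$ is decreasing, $\beta(m,2k)\le\beta(m,k)/\sqrt2$, and $|z_Z|\le C\sqrt\ell$. Hence this split satisfies (14), and its score is $(1+o(1))\,\ell^4(m/n)^{3/2}$. If $t<\tau$ it is the split chosen, which completes the induction.

Now apply Lemma 7 at $\nu_t$, for any $t\le\tau$, with $Q=[0,1]^s$. Here $\mu_1(A_-)-\mu_1(A_+)=\gamma S$. The best cut along any corner feature lies at $1/2+O(\ell^{-2})$, and its score is
$$(1+o(1))\,\gamma S/\sqrt K=(0.9+o(1))\,\ell^4\,y\,m/n.$$
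We have $0.891\le0.9y\le0.909$, while $\sqrt{0.78}<0.89$ and $\sqrt{0.84}>0.91$. A candidate corner feature therefore loses to the best edge feature when $m\ge0.84n$, and beats it when $m\le0.78n$.

This proves the last assertion of the lemma. It also shows that $\nu_\tau$ has at most $0.84n$ examples, so $\lambda_1\le0.85n$ and, by (14), $\tau\ge0.07n/k$. Then (15) gives $y\ge1+c\rho$ at $\nu_\tau$. Since $y\ge1$ implies $\lambda_0\le m$, we obtain $1+c\rho\le y\le\lambda_1/\lambda_0\le1.02$. ∎

### B.2 Proof of Lemma 9

Let $J=s-s_0$. Let $\mathcal M$ be the event that some nonterminal node $\nu_{\tau+i}$, with $0\le i\le J$, has no unused corner feature among its candidates.

A fresh candidate set misses $q$ given features with probability at most $(1-\phi)^q$. For $i=0$, a miss can occur only at the first node with at most $0.78n$ examples, and that node is identified before its candidates are drawn. For $i\ge1$, the node $\nu_{\tau+i}$ is also identified in advance, and it has at least $s-i$ unused corner features. Given the sample, $\mathcal M$ therefore has probability at most
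$$\sum_{i=0}^J(1-\phi)^{s-i}\le(1-\phi)^{s_0}/\phi.$$

Assume that $\mathcal M$ does not occur, and define $\mu$ and $\mu_1$ at $\nu_\tau$. Call a node *$i$-halved* if it has the form $\nu_\tau\cap\{U\in Q\}$ with $Q=\prod_j[0,q_j]$, where $i$ of the $q_j$ are within $\ell^{-3/2}$ of $1/2$ and the others equal $1$. By Lemma 8, $\nu_{\tau+1}$ is $1$-halved.

Suppose that $\nu_{\tau+i}$ is $i$-halved, where $i\ge1$, and has $m$ examples. Since $s\le\ell$ for large $n$,
$$|Q|=(1+o(1))2^{-i},\qquad \mu_1(Q\cap A_-)=(1+o(1))S/2,\qquad \mu_1(Q\cap A_+)=o(S).$$
Lemma 7(a) and $\lambda_1\le0.85n$ give $k\le m<n2^{-i}$, so $i\le J$. There are three kinds of splits to compare.

- *Non-corner features.* By Lemma 5, their scores are $O(\ell^4)=o(\sqrt K)$.
- *Used corner features.* The corresponding marginal density of $\mu_1$ on $Q$ is $O(K)$, and it is constant outside an interval of length at most $\ell^{-3/2}$. Hence $|\mu_1(Q_-)-\vartheta\mu_1(Q)|\le CK\min\{\vartheta,1-\vartheta,\ell^{-3/2}\}$. By (4), the scores are $o(\sqrt K)$.
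- *Unused corner features.* By (4) and (5), any admissible cut with $\vartheta\in[0.3,0.7]$ has score of order $\sqrt K$.

Recall that the density of $\mu$ varies by a factor of at most $1.02$. If $m\ge3k$, the cut at $1/2$ along an unused corner feature is therefore admissible. Such a feature wins, and Lemma 7(c) shows that the next node is $(i+1)$-halved.

If $2k\le m<3k$, every admissible corner cut has $\vartheta\in[0.3,0.7]$. Again an unused corner feature wins. Its lower child is a leaf and retains at least $0.3$ of the volume of $Q\cap A_-$. If $m<2k$, the node is already a leaf.

In every case the leaf is $\nu_\tau\cap\{U\in Q\}$ for a box $Q$ with $\int_Qg\ge cK/n$. It has fewer than $2k$ examples, so $|Q|\le Ck/n$ by Lemma 7(a). Thus $\mathbb E[Z\mid L]=|Q|^{-1}\int_Qg\ge cK/k$. The upper bound holds because $g\le2/3$. ∎

## Appendix C: Gates

### C.1 Proof of Lemma 10

Put $q=R\kappa$ and $N_0=\kappa N$. Call an example *$j$-open* if some gate other than feature $j$ is at most $\kappa$. These events have probability at most $q$, are independent across examples, and are independent of feature $j$. With the stated probability, the following hold.

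1. Every gate has $(1+o(1))N_0$ values at most $\kappa$.
2. In the ordering by any feature $j$, every initial or final segment of length $h$ contains at most $2qh+C\log n$ examples that are $j$-open.
3. For every gate $j$ and every $i\ge1$, at most $i/4$ of the first $i$ examples beyond $\kappa$ are $j$-open.

The first two statements follow from Bernstein's inequality. The third follows from Doob's maximal inequality, because the running averages of independent, identically distributed indicators form a reverse martingale. It fails with probability at most $4q$ for each gate.

Suppose that a gate is a candidate. The split at $\kappa$ along this gate is admissible and has gain at least $(0.81-o(1))N_0$. Let the selected split be along feature $j$. Suppose its child with the larger mean has $h$ examples and mean $\bar y$. Since the responses are nonnegative, the gain is at most $h\bar y^2$, and so
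$$h\bar y^2\ge0.8N_0. \tag{16}$$
This implies $\bar y\ge\sqrt{0.8\kappa}$ and $h\bar y\ge0.8N_0$. Hence $q=o(\bar y)$ and $\log n=o(h\bar y)$.

By statement 2, the $j$-open examples contribute only $o(h\bar y)$ to the sum $h\bar y$ of responses in this child. So $j$ is a gate, and the child contains examples with $W_j\le\kappa$. Statement 1 then gives $h\bar y\le(1+o(1))N_0$. With (16), this yields $\bar y\ge0.79$ and $h=O(N_0)=o(N)$. The child must therefore be the lower one, and the upper child has mean $o(1)$.

Suppose that the selected split differs from the split at $\kappa$ along $W_j$. Consider the examples that the two splits assign differently. If they are in the upper child, their mean is at least $0.9$. If they are in the lower child, their mean is at most $1/4$ by statement 3.

In either case their mean is strictly closer to the fitted value of the other child. Moving them there strictly reduces the sum of squared errors, even before the two values are refitted. This contradicts the optimality of the selected split. ∎
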